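\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\pagestyle{headings}

\title{Lower Bounds and a Sublogarithmic Algorithm\\
for Uniform Linked Lists Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Contraction}
\institute{}
\maketitle

\begin{abstract}
We study how fast a deterministic algorithm can contract linked lists stored in
an array of size $n$ and pack them into an array of size $n/2$. Han proposed to
do this in the time of 3 coloring a list. We show that an algorithm of his
kind, which forms blocks of constant length and works along the links and
columns of a two-row array, must reach distance $\Omega(\log n)$. For rooted
trees given by parent pointers we show that contracting a constant fraction of
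the nodes into blocks of constant height takes $\Omega(\log n)$ time on any
deterministic CREW PRAM, even without packing. For lists, however, the $\log n$
time of prefix sums is not the limit: we contract and pack in
$O(\sqrt{\log n})$ time with $n$ processors on the CREW PRAM. The same
construction computes a sinkless orientation of a bounded degree graph with
$O(\log n)$-bit names deterministically with $2^{O(\sqrt{\log n})}$ probes per
vertex. We know of no earlier sublinear bound for that problem.
\end{abstract}

\section{Introduction}

To contract a linked list is to cut it into short blocks of consecutive nodes
and to let one node stand for each block. The surviving nodes are scattered
over the input array, so some processors may be left with all of their nodes
and others with none. A contraction is \emph{uniform} if it also moves the
survivors into an array that is smaller by a constant factor.

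We use the PRAM. On the CREW PRAM several processors may read a cell in the
same step but only one may write it. The EREW PRAM forbids both kinds of
sharing and the CRCW PRAM allows both. All our algorithms and lower bounds are
deterministic. Our algorithm uses ordinary arithmetic on words of $O(\log n)$
bits.

The blocks can be found in $O(\log^*n)$ time by the coloring technique of Cole
and Vishkin \cite{CV}. The expensive part is packing. Prefix sums do it in
$O(\log n)$ time, and they cannot be computed faster on the CREW PRAM
\cite{CDR}. On the CRCW PRAM approximate prefix sums take $O(\log\log n)$ time
\cite{GZ}. The list ranking algorithm of Anderson and Miller \cite{AM} postpones
packing until the end. Han \cite{Han} proposed to do without prefix sums
altogether. He stores the lists in two rows, colors them, and moves the
contracted nodes to the bottom row by swaps along links and columns. His Main
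Theorem states that this takes only the time of 3 coloring a list, and his
bounds for contracting many short lists are derived from it. Here we ask how
much of this can be achieved, and whether it extends to trees.

Our first lower bound concerns algorithms that form blocks of constant length
and work only along links and columns. Such an algorithm must reach distance
$\Omega(\log n)$ (Theorem 1). It therefore needs $\Omega(\log n)$ steps if it
advances one link per step, and $\Omega(\log\log n)$ steps if it may double its
reach by pointer jumping \cite{Wyllie}. As we read the procedure of
\cite{Han}, it reaches only distance $O(\log^*n)$, so it cannot be correct on
all inputs. This leaves $O(\log n)$ as the best deterministic exclusive write
bound known to us. We make no claim on whether the bounds for short lists in
\cite{Han} can be obtained in another way.

Our second lower bound places no restriction on addressing, on local
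computation or on the number of processors. If a rooted tree is given by parent
pointers, then contracting a constant fraction of its nodes into blocks of
constant height takes $\Omega(\log n)$ time on the CREW PRAM (Theorem 2). This
is tight.

These two bounds suggest that uniform contraction of lists needs $\log n$ time.
Our main result is a construction showing that it does not. Lists can be
uniformly contracted in $O(\sqrt{\log n})$ time with $n$ processors on the CREW
PRAM.

The problem behind both Theorem 1 and the algorithm is \emph{sinkless
orientation}: orient a graph so that every vertex of degree at least 3 has an
outgoing edge. It needs $\Omega(\log n)$ rounds in a deterministic distributed
network \cite{BFH,CKP}; see also Marks \cite{Marks}. Rosenbaum and Suomela
\cite[Question 7.3]{RS} asked for its \emph{volume} complexity, the number of
probes a vertex needs to find its own part of the solution. They raised the
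possibility that the deterministic answer is $\Omega(n)$. Brandt, Grunau and
Rozho\v{n} \cite{BGR} showed that the randomized answer is $\Theta(\log n)$.
Their work also gives linear deterministic lower bounds for coloring trees, and
for sinkless orientation with names from an exponential range. For names from
the usual polynomial range we obtain the deterministic upper bound
$2^{O(\sqrt{\log n})}$ (Corollary 2).

Our starting point is the sequential rule of Balliu et al.\ \cite{BKK}, under
which a vertex that has lost $j$ edges is the root of a tree with $2^j$
vertices. That rule may break ties arbitrarily. The new idea is to break them so
that the shape of the tree records a computation, which guides the root to a
free edge. Storing a bit in the order of two names is familiar from implicit
data structures \cite{Munro}, and our pointers follow the skew binary pattern of
Myers \cite{Myers}. Raising the degree by clustering and by pairing edges into
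trails is standard; see \cite{BKK,GS}.

\section{Preliminary}

Logarithms are to base 2. The input is a $2\times n/2$ array with one node in
each cell. Successor pointers link the nodes into disjoint lists, and one round
of exclusive writes supplies the predecessor pointers. A \emph{uniform
$c$-contraction} cuts every list into blocks of at most $c$ consecutive nodes
and gives distinct columns to all blocks that are not whole lists. Every node
learns its block and the column of that block. The contracted lists can then be
written into the bottom row in constant time. A block that is a whole list is
finished and needs no cell.

Our graphs may have parallel edges and \emph{half-edges}, which have only one
end. In the \emph{selection problem} every vertex must select one incident edge,
and no edge may be selected twice. We always replace a loop by two half-edges.
When we say that each vertex \emph{keeps} $d$ of its edge ends, an edge kept at
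only one end becomes a half-edge and an edge kept at neither end is deleted. A
solution after either change is a solution before it.

In the volume model \cite{RS} the vertices have distinct names. An algorithm
starts at one vertex and may \emph{probe} any edge of a vertex it has already
seen, learning the name and degree of the other end. Runs started at different
vertices share nothing, but their answers must form one solution.

We use three known results. Vertex names are taken from $\{0,\dots,N-1\}$.

\begin{enumerate}
\item[(A)] In a graph of constant degree, a coloring with constantly many colors
and a maximal matching can be found in $O(\log^*N)$ rounds of communication
between neighbors, and in the same PRAM time with one processor per vertex.
Three colors suffice for paths and cycles \cite{CV,GPS}.
\item[(B)] Fix $\Delta\ge3$. Consider $\nu$-vertex graphs of maximum degree
$\Delta$ with $N$ polynomial in $\nu$. A deterministic algorithm that orients
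the edges so that every vertex of degree $\Delta$ has an outgoing edge needs
$\Omega(\log\nu)$ rounds of communication between neighbors, even with messages
of unlimited size \cite{BFH,CKP}.
\item[(C)] If a CREW PRAM computes a total Boolean function in time $T$, with
any number of processors and any local computation, then the function has a
decision tree of depth $2^{O(T)}$ \cite{Nisan}.
\end{enumerate}

\section{The Lower Bounds}

\subsection{Working Along Links and Columns}

Call two columns adjacent if a link joins them, and measure distance in the
resulting graph. An algorithm has \emph{radius} $\rho=\rho(n)$ if two conditions
hold. The output of a node depends only on $n$ and on the numbers and contents
of the columns within distance $\rho$ of its own. Every block is placed within
distance $\rho$ of its first node.

Suppose that such an algorithm computes a uniform $c$-contraction, where
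$c\ge2$ is a constant. Put $\Delta=c+1$ and let $G$ be a graph as in (B), with
$\nu$ as large as possible subject to $N^2\le n/2$. Then
$\log\nu=\Theta(\log n)$.

We turn the edges of $G$ into columns and the vertices into lists. The edge with
ends $u<w$ gets column $uN+w$. Its top node belongs to $u$ and its bottom node to
$w$. Each vertex links its nodes into a list, in the order of the names of its
neighbors. Every unused column holds a list of two nodes and is adjacent to no
other column. Adjacent columns are edges of $G$ with a common end. Hence the
vertices of $G$ can simulate the algorithm in $\rho+O(1)$ rounds.

The list of a vertex $v$ of degree $\Delta$ has more than $c$ nodes, so its
first block receives a column. This column is an edge $e(v)$ of $G$ at distance
$O(\rho+1)$ from $v$, and the edges $e(v)$ are distinct. Put a new point in the
middle of every edge. Let each such $v$ send one unit of flow along a shortest
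path to the middle of $e(v)$. For an end $u$ of an edge $e$, let $\phi(u,e)$ be
the net flow from $u$ to the middle of $e$. It is an integer, and
\[
\sum_{e\ni u}\phi(u,e)=1\ \text{ if $u$ has degree $\Delta$},\qquad
\phi(u,e)+\phi(w,e)\le1\ \text{ if } e=\{u,w\}.
\]
So every vertex $u$ of degree $\Delta$ has an edge with $\phi(u,e)\ge1$, and no
edge has this property at both ends. Orient these edges away from $u$ and the
others arbitrarily. This takes $O(\rho+1)$ rounds in all, and (B) gives the
following.

\medskip\noindent
{\bf Theorem 1:} For every constant $c\ge 2$, a deterministic algorithm for
uniform $c$-contraction has radius $\Omega(\log n)$. \done

The procedure of \cite[Section 3]{Han} performs a constant number of
pairing-off passes, of swaps and moves over constant distances, and of 3
colorings. What it colors are lists and chains made of links and columns. With
the coloring of (A) its radius is $O(\log^*n)$, which Theorem 1 excludes.

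\subsection{Rooted Trees}

A \emph{$c$-contraction} of a rooted tree removes some nodes and merges each of
them into its nearest remaining ancestor. No $c$ consecutive nodes on a path to
the root may all be removed. We ask only for one output bit per node, telling
whether it is removed.

Suppose that a CREW PRAM does this in time $T$ and removes at least
$\varepsilon n$ nodes from every $n$-node tree of height at most $c$. Let
$D=2^{O(T)}$ be the depth given by (C) for time $T+O(1)$, and assume
$c(1+cD)<\varepsilon n$. For $j=0,\dots,c-1$ we construct a tree $F_j$, a path
$z_j,\dots,z_0$ in it ending at the root $z_0$, and a set $S_j$ containing this
path, such that:
\begin{enumerate}
\item[1.] every parent in $F_j$ is on the path, and every node outside $S_j$ has
parent $z_j$;
\item[2.] on input $F_j$ the algorithm removes $z_1,\dots,z_j$;
\item[3.] $|S_j|\le1+j(1+cD)$.
\end{enumerate}
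Let $F_0$ be a star and $S_0=\{z_0\}$. Given $F_j$, we have
$|S_j|<\varepsilon n$, so some node $z_{j+1}\notin S_j$ is removed. Its parent is
$z_j$. If $j+1=c$, then $z_1,\dots,z_c$ are all removed, a contradiction.

Otherwise give each node outside $S_j\cup\{z_{j+1}\}$ a Boolean variable. The
value 0 makes its parent $z_j$ and the value 1 makes its parent $z_{j+1}$. Every
assignment yields a tree of height at most $c$. For each $i\le j+1$, whether
$z_i$ is removed is thus a total Boolean function with a decision tree of depth
at most $D$. Run the decision trees for $i=1,\dots,j+1$ on the all-zero
assignment, which is $F_j$. Obtain $S_{j+1}$ by adding to $S_j$ the node
$z_{j+1}$ and the at most $cD$ nodes whose variables were read. Obtain $F_{j+1}$
by setting all unread variables to 1. No decision tree changes its answer, so
the three conditions hold again.

The construction always ends in the contradiction. Therefore
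$c(1+cD)\ge\varepsilon n$, and for $c\le n^{1/4}$ this means
$D=\Omega(\sqrt n)$.

\medskip\noindent
{\bf Theorem 2:} Let $\varepsilon>0$ be a constant and $2\le c\le n^{1/4}$. A
deterministic CREW PRAM that receives an $n$-node tree as an array of parent
pointers and finds a $c$-contraction removing at least $\varepsilon n$ nodes
needs $\Omega(\log n)$ time. This holds even for trees of height at most $c$.
\done

For $\varepsilon<1/2$ the bound is tight. In $O(\log n)$ time we can compute all
depths, split the nodes other than the root by the parity of their depth, and
remove the larger class.

\section{The Algorithm}

We solve the selection problem in $n$-vertex graphs whose degrees are bounded by
a constant and are at least 3. Uniform contraction will be a special case. Let
$N=n^{O(1)}$ exceed the names of the vertices and of all objects formed from
them below. Put
\[
s=\lceil\sqrt{\log N}\rceil,\quad q=2^s,\quad B=q^2,\quad h=2^{s+1}-1,\quad
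J=hB,\quad C=3J^2 .
\]
Since $q^s\ge N$, every name can be written with $s$ digits in base $q$. Note
that $B,h,J,C$ are all $q^{O(1)}$ and that $(\log\log N)^2=O(s)$.

\subsection{Cutting Paths and Cycles}

Consider disjoint undirected paths and cycles with one processor per node. A
\emph{$\lambda$-cut} divides each component into paths, called pieces, of
$\lambda$ to $2\lambda-1$ nodes. A component with fewer than $\lambda$ nodes is a
single piece. The nodes of each piece are numbered from one end, and the piece
is named after its first node. We want an $m$-cut for a given $m$. We start from
the 1-cut and increase $\lambda$.

Suppose that the pieces of a $\lambda$-cut have been colored with $K$ colors so
that distinct pieces at most $2k$ pieces apart have different colors. Call a
piece a leader if its color is the smallest within distance $2k$. Leaders are
more than $2k$ apart. By repeatedly moving to a smaller color, every piece
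reaches a leader within distance $2kK$. Let every piece join its nearest leader,
with ties going to the smaller name. Each group so formed is a whole component
or a path of at least $k+1$ pieces. Open the groups that are cycles, number the
nodes of each group by pointer jumping, and cut again. This gives a
$\lambda'$-cut with $\lambda'=\min\{m,(k+1)\lambda\}$ in time
$O(\log(\lambda kK))$.

While $\lambda<\log^4N$ we take $k=1$ and color by (A). These steps take
$O((\log\log N)^2)$ time together.

Afterwards we take $k=\lceil\lambda^{1/6}\rceil$ and color in one step, in the
manner of Linial \cite{Linial}. The piece named $x$ collects, by doubling, the at
most $4k$ other names $y$ within distance $2k$. It finds the least positive
integer $a$ that divides none of the differences $x-y$, and takes the color
$(a,x\bmod a)$. Two pieces within distance $2k$ that choose the same $a$ have
different residues. The differences have at most $4k\log N$ prime divisors
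together, so $a=O((k\log N)^2)$ and $K=(k\log N)^{O(1)}$. There are
$O(k^3\log^2N)=O(\lambda)$ pairs $(a,y)$ to test, and the piece has $\lambda$
processors. So the whole step takes $O(\log\lambda)$ time. It multiplies
$\log\lambda$ by at least $7/6$ unless it reaches $m$, and hence these steps take
$O(\log m)$ time together.

\medskip\noindent
{\bf Lemma 1:} An $m$-cut can be found in $O(\log m+(\log\log N)^2)$ time on the
CREW PRAM. The piece of a node depends only on the nodes within distance
$(m\log N)^{O(1)}$ of it. \done

\subsection{Raising the Degree}

Let $m=q^\kappa\ge J$, where the constant $\kappa$ is large enough for the
processor counts in this section and in Section 4.5. We transform the graph in
three steps.

\medskip\noindent
Algorithm {\bf Raise}

\begin{enumerate}
\item[1.] Let every vertex keep 3 edge ends, and find a maximal matching. Each
unmatched vertex joins the pair of a matched neighbor. If it has no neighbor, it
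selects a half-edge and is done. A cluster formed in this way is spanned by a
tree with $k\ge2$ vertices, where $k$ is bounded by a constant. It has
$3k-2(k-1)\ge4$ edge ends outside this tree. Contract the trees.

A solution for the clusters gives one for the vertices. An end of the selected
edge takes that edge, and every other vertex of the cluster takes the tree edge
leading toward this end.

\item[2.] Let every cluster keep 4 edge ends and divide them into two pairs,
called \emph{passages}. The passages and edges form cycles, and paths that end
in half-edges. Find an $m$-cut of them. In a component with fewer than $m$
passages, every passage takes the edge that follows it.

The other pieces are the vertices of a new graph $H$. Each cluster is an edge of
$H$, whose ends are the pieces containing its two passages. It is a half-edge,
or is absent, if one or both passages have been served already. Every vertex of
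$H$ has degree at least $m$.

A solution for $H$ gives one for the clusters. Each piece marks one of its
passages that belongs to the cluster it selected. Every other passage of the
piece takes the edge leading toward the marked one. No cluster is selected
twice, so every cluster has an unmarked passage, and it selects the edge of such
a passage.

\item[3.] Let every vertex of $H$ keep $J$ edge ends and number them
$1,\dots,J$. The type of an edge is the unordered pair of numbers at its ends,
with 0 for a missing end. There are at most $J^2$ types, and the edges of one
type form paths and cycles. Color the edges of each type with three colors of
their own by (A). This is a proper edge coloring with at most $C$ colors.
Renumber the ends at each vertex in increasing order of color, and call the new
numbers \emph{ports}.
\end{enumerate}

Every vertex of $H$ can use the processors of its at least $m$ passages. By (A)
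and Lemma 1 all three steps take $O(s)$ time. In the volume model, Step 1 needs
$2^{O(\log^*N)}$ probes, and the computations in Steps 2 and 3 run along paths
of length $q^{O(1)}$.

\medskip\noindent
{\bf Lemma 2:} The selection problem reduces to that in a graph $H$ where every
vertex has ports $1,\dots,J$, ordered by a proper edge coloring with at most $C$
colors. On the CREW PRAM the reduction takes $O(s)$ time with $n$ processors and
provides $\Omega(q^\kappa)$ processors per vertex of $H$. In the volume model it
multiplies the number of probes by $q^{O(1)}$. \done

\subsection{Claims and Walks}

From now on we work in $H$. We give every edge a \emph{winner}, and its other
end \emph{loses} it. A half-edge is won by its only end. An edge with two
different ports is won by the end with the larger port. An edge with equal ports
is a \emph{tie}. Ties are decided in Section 4.4, and everything in this section
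holds however they are decided.

Let $\ell(v)$ be the smallest port at which $v$ wins. The vertex $v$
\emph{claims} the edge at that port. If $v$ wins nothing, we call it a
\emph{sink} and put $\ell(v)=J+1$. No edge is claimed twice, so only the sinks
remain to be served. An unclaimed edge at a port of $v$ smaller than $\ell(v)$
is a \emph{spare} edge of $v$, and a vertex with a spare edge is \emph{rich}.
Each sink will look for a rich vertex.

A \emph{state} is a pair $(v,j)$ with $0\le j\le J$, and $j$ is its
\emph{level}. It is \emph{live} if $j<\ell(v)$. For $j\ge1$ the moves from
$(v,j)$ depend on the edge $e$ at port $j$ of $v$.

\begin{enumerate}
\item[(a)] If $e$ has a larger port at its other end $w$, there is a single move
to $(w,j)$, called a \emph{detour}.
\item[(b)] If $e$ is a tie with ends $u<w$, move $\mL$ leads to $(u,j-1)$ and
move $\mR$ leads to $(w,j-1)$. The state shows the bit 1 if $v=u$, and the bit 0
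if $v=w$.
\item[(c)] Otherwise both $\mL$ and $\mR$ lead to $(v,j-1)$, and the state shows
the bit 0. Here $v$ wins $e$, so the state is not live.
\end{enumerate}

In case (a), the edge at port $j$ of $w$ has a smaller color than $e$. So fewer
than $C$ detours can follow one another. For a state $\sigma$ of positive level,
take detours as long as possible. Let $\bit(\sigma)$ be the bit shown where they
stop, and let $\sigma\mL$ and $\sigma\mR$ be the results of the two moves from
there. Repeating this defines $\sigma\alpha$ for every string $\alpha$ over
$\{\mL,\mR\}$ whose length is at most the level of $\sigma$. The \emph{walk} of
$\alpha$ from $\sigma$ is the sequence of all states visited, including
$\sigma$ and the detours. It has at most $CJ+1$ states. Moves, bits and walks
depend only on ports and names, and not on how the ties are decided.

Let $v$ be a sink and consider walks from the live state $(v,J)$. Call such a
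walk \emph{clean} if it visits no rich vertex.

Suppose that a walk is at a live state $(x,j)$ with $j\ge1$ and that $x$ is not
rich. Then $x$ loses the edge at port $j$, and this edge is claimed by its other
end $y$. So $\ell(y)$ is the port of this edge at $y$. Case (c) does not occur.
In case (a) we have $j<\ell(y)$, and $(y,j)$ is live. In case (b) we have
$j=\ell(y)$, and both $(x,j-1)$ and $(y,j-1)$ are live. By induction, up to and
including its first rich vertex a walk has only live states, and it enters each
new vertex through the edge that this vertex claims.

A clean walk can therefore be traced back from its last state. The sink $v$ is
never entered, because it claims nothing. For any other vertex $y$, the claimed
edge determines the only state from which $y$ can be entered and the level at
which it is entered. Levels never increase. So a state of $y$ at this level is
preceded by that entry, and a state $(y,i)$ at a lower level is preceded by
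$(y,i+1)$. Since $\mL$ and $\mR$ lead to different states in case (b), the walk
also determines its string.

\medskip\noindent
{\bf Lemma 3:} All states of a clean walk are live. Two clean walks from the
same sink with different strings end in different states. \done

Now suppose that every sink $v$ has found a walk that is not clean. Let
$v=y_0,y_1,\dots,y_k$ be the vertices it enters, up to the first rich one. Each
$y_i$ with $i\ge1$ claims the edge back to $y_{i-1}$. Following claims from
$y_i$ thus leads to $v$ and stops there. Hence the $y_i$ are distinct, and the
paths of different sinks have no vertex in common.

Let $y_k$ select its first spare edge, and let each $y_{i-1}$ select the edge
claimed by $y_i$. Vertices on no such path select the edges they claim. Each
claimed edge is selected once. A spare edge is claimed by nobody and is spare
only for the one vertex that loses it. We call this step the \emph{repair}.

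\medskip\noindent
{\bf Lemma 4:} Given a walk that is not clean for every sink, the repair solves
the selection problem. \done

There are $2^J>N$ strings of length $J$, so by Lemma 3 some walk is not clean.
The difficulty is to find one while looking at only $q^{O(1)}$ vertices.

\subsection{Deciding the Ties}

Now comes the idea on which the algorithm rests. At a live state of type (b), the
bit shown tells which end lost the tie. We are free to choose the loser, so we
can make this bit carry any information that the two ends can compute.
Afterwards the bit can be read by comparing two names, without repeating the
computation. We use these bits to record a search for two walks that end at the
same vertex. By Lemma 3 this search cannot succeed along clean walks, and the
place where it fails will lead to a rich vertex.

Divide the levels into $h$ stages of $B$ levels each. A \emph{$t$-state} is a
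state of level $tB$. Define sequences $\pi_0=(0)$ and
$\pi_i=\pi_{i-1}\,\pi_{i-1}\,(i)$, so that $\pi_2=(0,0,1,0,0,1,2)$. The sequence
$\pi_i$ has length $2^{i+1}-1$. For $1\le t\le h$, the \emph{rank} $r(t)$ of stage
$t$ and of its $t$-states is entry $t$ of $\pi_s$. Put
$\beta(t)=t+1-2^{r(t)+1}$, the position just before the copy of $\pi_{r(t)}$ that
ends at $t$. Then $r(h)=s$ and $\beta(h)=0$. If $r(t)\ge1$, then $t-1$ and
$\beta(t-1)$ are the ends of the two copies of $\pi_{r(t)-1}$ within that copy,
and so
\begin{equation}\label{skew}
r(t-1)=r(\beta(t-1))=r(t)-1,\qquad \beta(\beta(t-1))=\beta(t).
\end{equation}

By induction on the rank we give every $t$-state $\sigma$ with $t\ge1$ distinct
strings $\alpha_1(\sigma),\dots,\alpha_q(\sigma)$ of length $(t-\beta(t))B$. The
$\beta(t)$-states $\sigma[k]=\sigma\alpha_k(\sigma)$ are the \emph{members} of
$\sigma$.

For rank 0 we take the $q$ strings $\mL^{B-s}\gamma$ with
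$\gamma\in\{\mL,\mR\}^s$. For positive rank put $\sigma'=\sigma\mL^B$, and read
the \emph{stored word} $W(\sigma)$ whose bit number $i$ is
\[
W(\sigma)_i=\bit(\sigma\mL^{B-i}),\qquad 1\le i\le B .
\]
Identify the $B=q^2$ positions with the pairs $(a,b)$, $1\le a,b\le q$. If
$W(\sigma)$ has exactly $q$ ones, let $(a_1,b_1),\dots,(a_q,b_q)$ be their
positions. Otherwise use the pairs $(1,1),\dots,(1,q)$. Define
\[
\alpha_k(\sigma)=\mL^B\,\alpha_{a_k}(\sigma')\,\alpha_{b_k}(\sigma'[a_k]),
\qquad\text{so that}\qquad \sigma[k]=\sigma'[a_k][b_k].
\]
By (\ref{skew}) these strings are defined and have the required length. They are
distinct because the pairs are distinct.

The \emph{key} of the state $(v,0)$ is the name of $v$. For a $t$-state with
$t\ge1$ put $\key(\sigma)=\key(\sigma[1])$. A state of rank $r$ is \emph{good} if
the keys of its members agree in their first $r$ digits, and \emph{bad}
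otherwise. Every state of rank 0 is good.

Let $r(t)=r\ge1$ and let $\tau$ be a $(t-1)$-state. Among the $q^2$ keys
$\key(\tau[a][b])$, some value of digit number $r$ occurs at least $q$ times. Take
the least such value and the first $q$ pairs $(a,b)$ that have it. The
\emph{intended word} $I(\tau)$ has ones at exactly these $q$ positions.

None of these definitions refers to the outcome of a tie, so we may use them to
decide the ties.

\medskip\noindent
Algorithm {\bf Tie}

\begin{enumerate}
\item[1.] Let the tie have ends $u<w$ and port $j=(t-1)B+i$, where
$1\le i\le B$. If $r(t)=0$, then $u$ loses.
\item[2.] Otherwise let $\tau=(u,j-1)\mL^{i-1}$, which is a $(t-1)$-state. If
$I(\tau)_i=1$, then $u$ loses. If $I(\tau)_i=0$, then $w$ loses.
\end{enumerate}

Let $\sigma$ be a $t$-state of positive rank, and suppose that all states on the
walk of $\mL^B$ from $\sigma$ are live. Fix $i$. The detours from
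$\sigma\mL^{B-i}$ stop at a live state $(x,j)$ with $j=(t-1)B+i$. So the edge at
port $j$ of $x$ is a tie, and $x$ loses it. If $u$ is its smaller end, then
$(u,j-1)=\sigma\mL^{B-i+1}$. The state $\tau$ used to decide this tie is therefore
$\sigma\mL^B=\sigma'$. Now $W(\sigma)_i=1$ exactly when $x=u$, that is, exactly
when $u$ loses, that is, exactly when $I(\sigma')_i=1$.

\medskip\noindent
{\bf Lemma 5:} If $\sigma$ has positive rank and all states on the walk of
$\mL^B$ from $\sigma$ are live, then $W(\sigma)=I(\sigma')$. \done

Next let $\sigma$ have rank $r\ge1$. By (\ref{skew}), $\sigma'$ and its members
have rank $r-1$. Suppose that they are all good. Then the keys of the states
$\sigma'[a]$ agree in their first $r-1$ digits. For each $a$, the keys of the
states $\sigma'[a][b]$ agree in these digits with
$\key(\sigma'[a][1])=\key(\sigma'[a])$. So all $q^2$ keys $\key(\sigma'[a][b])$
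agree in their first $r-1$ digits. The intended word picks $q$ of them that also
agree in digit $r$.

\medskip\noindent
{\bf Lemma 6:} If $\sigma$ has positive rank, $W(\sigma)=I(\sigma')$, and
$\sigma',\sigma'[1],\dots,\sigma'[q]$ are all good, then $\sigma$ is good. \done

Every sink $v$ now runs the following search.

\medskip\noindent
Algorithm {\bf Search}

\begin{enumerate}
\item[1.] Let $\sigma=(v,J)$, which has rank $s$. If $\sigma$ is good, return the
walks of $\alpha_1(\sigma)$ and $\alpha_2(\sigma)$.
\item[2.] Otherwise let $\alpha$ be the empty string. While one of
$\sigma',\sigma'[1],\dots,\sigma'[q]$ is bad, take the first bad one. Append
$\mL^B$ to $\alpha$ if it is $\sigma'$, and append $\mL^B\alpha_a(\sigma')$ if it
is $\sigma'[a]$. Make this state the new $\sigma$.
\item[3.] Return the walk of $\alpha\mL^B$ from $(v,J)$.
\end{enumerate}

Suppose that the search ends in Step 1. Then $\sigma[1]$ and $\sigma[2]$ have
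level 0 and their names agree in all $s$ digits, so they are the same state. The
two strings are different. By Lemma 3 one of the two walks is not clean.

In Step 2 the state $\sigma=(v,J)\alpha$ is always bad, so its rank is positive.
Each iteration lowers the rank by one, so there are fewer than $s$ iterations.
At the end $W(\sigma)\ne I(\sigma')$ by Lemma 6. By Lemma 5 the walk returned in
Step 3 has a state that is not live, and by Lemma 3 it is not clean.

\medskip\noindent
{\bf Lemma 7:} When the ties are decided by Algorithm Tie, Algorithm Search
returns a walk that is not clean for every sink. \done

\subsection{Uniform Contraction}

It remains to count time and probes. On the PRAM each vertex of $H$ has tables
of size $q^{O(1)}$, at addresses determined by its name, and one processor per
table entry. A walk is stored in an array with $C$ slots per level. Two walks can
then be concatenated in constant time by concurrent reads. Each of the following
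steps is done for all states at once and takes $O(s)$ time.

\begin{enumerate}
\item[1.] Compute the detours, and then the walks of $\mL^i$ for $i\le B$, by
doubling. Obtain the walks of rank 0 by $s$ further moves.
\item[2.] Read the stored words and list their pairs by prefix sums over $B$
bits.
\item[3.] Compute the members and their walks in order of increasing rank. Each
of the $s$ ranks takes constant time, since a walk is a concatenation of three
walks already known.
\item[4.] Compute the keys by pointer jumping along $\sigma\mapsto\sigma[1]$.
These chains have length at most $h$.
\item[5.] Compute the intended words and decide which states are good. For each
state of positive rank, record the choice that Step 2 of Algorithm Search would
make there. These are counts and minima over $q^{O(1)}$ items.
\item[6.] Decide all edges, and find the claims, the sinks and the rich vertices.
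\item[7.] Let each sink follow the fewer than $s$ recorded choices of its search,
copy the walks, find the first rich vertex, and carry out the repair.
\end{enumerate}

In Steps 1 to 6 every entry is written only by its own processor. In Step 7 the
paths of different sinks are disjoint. So all writes are exclusive. With Lemmas
2, 4 and 7, the selection problem is solved in $O(s)$ time with $n$ processors.

Now take linked lists in a $2\times n/2$ array and find a 3-cut by Lemma 1. Its
pieces are the blocks. Each has 3, 4 or 5 nodes, or is a whole list with at most
2 nodes. Form a graph whose vertices are the blocks with at least 3 nodes and
whose edges are the columns. The ends of a column are those of these blocks that
contain its two nodes. Every vertex has degree 3, 4 or 5, and a solution of the
selection problem gives the blocks distinct columns. Each block even receives a
column that held one of its own nodes.

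\medskip\noindent
{\bf Main Theorem:} A uniform 5-contraction of linked lists with $n$ nodes in
total can be computed deterministically in $O(\sqrt{\log n})$ time with $n$
processors and $n2^{O(\sqrt{\log n})}$ memory cells on the CREW PRAM. \done

To orient a graph of bounded degree, delete the vertices of degree less than 3,
so that their edges become half-edges or disappear. Solve the selection problem
and orient each selected edge away from the vertex that selected it. Orient the
other edges toward the larger name.

\medskip\noindent
{\bf Corollary 1:} A sinkless orientation of an $n$-vertex graph of bounded
degree, given by adjacency lists, can be computed deterministically in
$O(\sqrt{\log n})$ time with $n$ processors on the CREW PRAM. \done

In the volume model we evaluate the same definitions on demand. Finding one
member of a state of rank $r\ge1$ takes $O(CB)$ probes in $H$ for the stored
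word, and two member computations of rank $r-1$. So it takes
$O(2^sCB)=q^{O(1)}$ probes. A key needs at most $h$ members. An intended word or
a test for goodness needs at most $q^2$ keys. Hence the winner of an edge, the
claim of a vertex, a test for richness, and the whole search and repair path of a
sink can each be found with $q^{O(1)}$ probes.

To find its own selection, a vertex $y$ follows claims for at most $CJ$ steps. If
it reaches a sink, it computes the repair path of that sink and checks whether it
lies on it. If it reaches no sink, it lies on no repair path and selects its
claim. Lemma 2 adds another factor $q^{O(1)}$.

\medskip\noindent
{\bf Corollary 2:} In $n$-vertex graphs of bounded degree with names from a range
polynomial in $n$, sinkless orientation has deterministic volume complexity
$2^{O(\sqrt{\log n})}$. \done

\section{Conclusion}

Uniform contraction in the time of 3 coloring cannot be achieved by working
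within the distance that 3 coloring needs. For trees given by parent pointers,
contraction by a constant factor already takes logarithmic time on the CREW PRAM.
For lists, contraction and packing together take $O(\sqrt{\log n})$ time there.

We have not proved a matching lower bound. For algorithms that at most double
their radius in each step, Theorem 1 gives only $\Omega(\log\log n)$. Our
algorithm performs $O(n\sqrt{\log n})$ operations rather than $O(n)$, and it
relies on concurrent reads, since many walks pass through the same state. We do
not know whether deterministic sublogarithmic time is possible on the EREW PRAM.

\end{document}
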